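# Rectangular Partitions: Guillotine Cuts Are Within 1.589 of the Optimum, and Empty Squares Determine the Size of the Set Partitioning Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Problem RGP asks for a shortest partition of a rectangle into smaller rectangles, none of which has any of $n$ given points in its interior. Meneses and de Souza solve it exactly, taking an optimal guillotine partition as the first incumbent and a set partitioning relaxation with $O(n^4)$ variables as the bound. We prove two limits on this approach.

First, the optimum is always at least $1/1.589$ times the length of an optimal guillotine partition. This improves the constant $1.75$ obtained by Gonzalez and Zheng in 1989. Known examples rule out any constant below $1.5$.

Second, consider valid linear relaxations that are at least as tight as the set partitioning relaxation for every linear objective on the grid segments, not only for length. For every instance, the smallest of them has $\Theta(\sigma)$ inequalities, where $\sigma$ counts the square blocks of grid cells with no given point inside. This is $\Theta(n^3)$ in the worst case and $\Omega(n^{5/2})$ for every set of noncorectilinear points.

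**Keywords:** Rectangular Partition, Guillotine Partition, Extended Formulation, Lower Bound.

## 1 Introduction

Let $R$ be a rectangle and let $P$ be a set of $n\ge 1$ points in its interior, called *terminals*. A partition of $R$ into rectangles is *feasible* if no terminal is interior to one of them. Its *length* is the total length of the segments drawn inside $R$. Problem RGP, which comes from VLSI routing, asks for the minimum length OPT of a feasible partition.

Meneses and de Souza [14] gave exact algorithms for the RGP. The most successful one starts from a shortest feasible *guillotine* partition, that is, one obtained by repeatedly cutting a piece from side to side. We write $G$ for its length. The algorithm then runs Branch-and-Price on a set partitioning model $F_R$ with one variable per feasible rectangle. In their experiments $G$ exceeded OPT by about 10%. The relaxation of $F_R$ was almost exact, but it already had 157,432 columns for 39 points.

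We ask how much the exact algorithm can ever gain over its starting solution, and how much smaller its relaxation can be made.

For the first question, we prove that every instance satisfies

$$\mathrm{OPT}\ \ge\ G/\rho,\qquad \rho=1+\frac{1}{\sqrt6\,\ln 2}<1.589 .$$

Exact optimization thus saves less than 37.1% of $G$. The previous bound allowed 42.9%, and known examples approach 33.3%. We do not determine the exact constant.

We answer the second question up to a constant factor on every instance. Let $\sigma$ be the number of square blocks of cells, in the grid induced by $P$, that have no terminal in their interior. The relaxation of $F_R$ can be rewritten with at most $6\sigma$ inequalities. Conversely, any valid relaxation that is at least as tight for all linear objectives on the grid segments needs $\sigma/600$ inequalities, whatever auxiliary variables it uses. This is the sense in which the proof of Theorem 5.2 of [14] compares the two models of that paper.

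Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat the two questions, and Section 6 lists what remains open. One longer proof is deferred to the Appendix.

## 2 Previous Work: short overview

The RGP goes back to Lingas et al. [13]. Du, Pan and Shing [7] compute $G$ in $O(n^5)$ time. Table 1 lists the bounds on the quality of this solution. Instances whose ratio tends to $3/2$ are known; see the surveys [6, 11]. We know of no improvement on the upper bound since [10].

| Upper bound on $G/\mathrm{OPT}$ | Reference |
|---|---|
| 2 | [7, 9] |
| 1.75 | [10] |
| 1.589 | Corollary 4.1 |

Table 1: Guarantees for optimal guillotine partitions.

Mitchell [15] obtained an approximation scheme by optimizing over a larger class of subdivisions. Our bound concerns ordinary guillotine partitions, and it is not a new record for approximating the RGP. As in [7, 10], we add segments to an optimal partition until it becomes guillotine. Random shifting of a dyadic hierarchy is a standard device, used by Arora [3] and, for guillotine separation of squares, by Abed et al. [1]. What we add is the rule that chooses between prolonging a segment and cutting through it, together with its analysis.

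On the size of $F_R$, Calheiros, Lucena and de Souza [5] discard variables by using properties of shortest partitions. Such reductions depend on the objective and fall outside our lower bound. Yu, Wang and Liu [17] make a related tiling model sparser, but keep one variable per tile. Our small formulation writes the pricing problem as a network flow, in the spirit of the formulations derived from dynamic programming, such as [12]. Our lower bound uses the covering method of Yannakakis [16] (see also [8]), applied to inequalities modeled on the cycle inequalities of [4]. Lower bounds for the related correlation polytopes of graphs appear in [2].

## 3 Definitions and Fundamental Results

The horizontal and vertical lines through the terminals divide $R$ into *cells*, called canonical rectangles in [14]. A *grid segment* is the common side of two cells, and $m$ is the number of grid segments. A *feasible rectangle* is a rectangular union of cells with no terminal in its interior. The set $P$ is *noncorectilinear* if no two terminals share a coordinate.

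**Definition 3.1** *A* feasible square *of side $k$ is a feasible rectangle with $k$ rows and $k$ columns of cells. The number of feasible squares is denoted by $\sigma$.*

Let $\mathcal P_{\mathcal R}\subseteq\mathbb R^m$ be the convex hull of the incidence vectors of the feasible partitions drawn on the grid. It has dimension $m$ [14, Theorem 4.2].

The relaxation of $F_R$ assigns weights $y_Q\ge0$ to the feasible rectangles so that every cell is covered by total weight 1. For a grid segment $e$ between cells $c$ and $c'$, put

$$x_e=1-\sum_{Q\supseteq c\cup c'}y_Q. \tag{1}$$

Equivalently, $x_e$ is the weight of the rectangles that contain $c$ and have $e$ on their boundary. Let $\mathcal X$ be the set of all vectors $x$ obtained in this way. The bound given by $F_R$ is the minimum of the length over $\mathcal X$.

**Definition 3.2** *A* formulation *is a system of linear equations and inequalities in $x$ and any auxiliary variables. Its* size *is the number of inequalities. It* dominates $F_R$ *if its projection $K$ on the $x$ variables satisfies $\mathcal P_{\mathcal R}\subseteq K\subseteq\mathcal X$.*

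Such a $K$ is a polytope of dimension $m$, so the size is at least $m+1$ (see [8]).

## 4 A Lower Bound on the Optimum: guillotine refinements

A partition *refines* $\Pi$ if each of its rectangles lies in a rectangle of $\Pi$. Every refinement of a feasible partition is feasible.

**Theorem 4.1** *Let $\Pi$ be a partition of $R$ into rectangles, whose horizontal and vertical segments inside $R$ have total lengths $H$ and $V$. Then $\Pi$ has a guillotine refinement of length at most*

$$H+V+\frac{2}{\sqrt6\,\ln2}\sqrt{HV}.$$

Applying this to an optimal partition and using $2\sqrt{HV}\le H+V$ gives the first main result.

**Corollary 4.1** *Every instance of the RGP satisfies $G\le\rho\cdot\mathrm{OPT}$, where $\rho=1+1/(\sqrt6\ln2)<1.589$.*

The refinement is built by repeatedly halving vertical strips. A long horizontal segment that meets the halving line is prolonged across the strip, while a short one is cut. A wide rectangle has long segments above and below it, so it is isolated before the halving line can split it.

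### 4.1 The Construction

A *bar* is a maximal horizontal segment of $\Pi$, other than the top and bottom of $R$. For a bar $b$ of length $\ell(b)$, let $\nu(b)$ be the number of its endpoints that are interior to $R$. For a rectangle $Q\in\Pi$ of width $w(Q)$ and height $h(Q)$, let $\nu(Q)$ be the number of its vertical sides that do not lie on the boundary of $R$. Define the *scales*

$$\kappa(b)=\frac{2\ell(b)}{\nu(b)},\qquad \kappa(Q)=\frac{2w(Q)}{\nu(Q)},$$

with the value $\infty$ when the denominator is zero. If a horizontal side of $Q$ lies on $b$, then $w(Q)\le\ell(b)$ and $\nu(Q)\ge\nu(b)$, so

$$\kappa(Q)\le\kappa(b). \tag{2}$$

Counting the vertical segments from both sides gives

$$\sum_{Q\in\Pi}\nu(Q)h(Q)=2V. \tag{3}$$

Fix a parameter $T>0$ and put the left side of $R$ at abscissa 0. Let $M$ exceed the width of $R$ and $T$ times every finite scale. Choose $\theta$ uniformly in $[0,1)$, set $\lambda=2^\theta M$, and choose $\xi$ uniformly in $[0,\lambda)$. The *dyadic intervals* are $I_0=[\xi-\lambda,\xi+\lambda]$ and the intervals obtained from it by repeated halving. Call an abscissa *critical* if it belongs to a corner of a rectangle of $\Pi$. With probability one no endpoint of a dyadic interval is critical, and we assume this.

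For a finite scale $\kappa$, let $s(\kappa)$ be the unique length of a dyadic interval in $(T\kappa/2,\,T\kappa]$. It is at most $\lambda$ and depends only on $\theta$. Given $\theta$, the shift $\xi$ is uniform modulo $s(\kappa)$. Moreover, $s(\kappa)=T\kappa\,2^{-u}$ with $u$ uniform in $[0,1)$, and hence

$$\mathbb E\,[s(\kappa)]=\frac{T\kappa}{2\ln2},\qquad \mathbb E\Big[\frac1{s(\kappa)}\Big]=\frac1{T\kappa\ln2}. \tag{4}$$

The procedure below takes a rectangle $W$ and a dyadic interval $I$ that contains the horizontal range of $W$. The first call is on $(R,I_0)$.

1. If no critical abscissa is interior to the range of $W$, then every bar meeting the interior of $W$ crosses $W$ completely. Cut along these bars and return.
2. Let $\mu$ be the midpoint of $I$. If $\mu$ is not interior to the range of $W$, recurse on $W$ with the half of $I$ that contains this range, and return.
3. Consider the bars that pass through the interior of $W$ at abscissa $\mu$. For each such bar $b$ with $|I|\le T\kappa(b)$, cut $W$ from side to side along the line of $b$. Call the resulting pieces *slabs*. The *chord* of a slab is the set of its interior points with abscissa $\mu$.
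4. Treat each slab as follows.
   - (a) If a bar meets the chord, cut the slab along the chord.
   - (b) Otherwise the chord is interior to a single $Q\in\Pi$, which spans the height of the slab. Cut along the vertical sides of $Q$ that pass through the interior of the slab. The piece inside $Q$ is final.

   Every piece that is not final lies on one side of $\mu$. Recurse on it with the corresponding half of $I$.

**Proposition 4.1** *The procedure terminates and produces a guillotine refinement of $\Pi$.*

**Proof:** Each call makes finitely many recursive calls, and each of these halves $I$. Along an infinite chain of calls, $|I|$ would eventually be smaller than every $T\kappa(b)$ and every distance between critical abscissae. The range of $W$ then contains at most one critical abscissa. Step 2 cannot repeat forever, because it leaves $W$ unchanged and $|I|$ is at least the width of $W$.

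Once Step 3 is reached, it cuts along every bar that it considers, so only case (b) of Step 4 occurs. Each remaining piece has a vertical side at the only critical abscissa, and its call ends in Step 1. Thus no infinite chain exists.

Every cut runs across the current piece, and every final piece lies in a rectangle of $\Pi$. □

### 4.2 Length of the Added Segments

The cuts of Steps 1 and 4(b) follow segments of $\Pi$. Let $A$ and $B$ be the lengths added to $\Pi$ in Steps 3 and 4(a), respectively.

**Lemma 4.1** $\mathbb E[A]\le TH/(6\ln2)$.

**Proof:** A cut along a bar $b$ adds length only beyond an endpoint $p$ of $b$ that is interior to $W$. Charge that length to $p$. From then on $p$ lies on a cut and is interior to no piece, so it is charged at most once.

Suppose that $p$ is a right endpoint, the other case being symmetric, and write $s=s(\kappa(b))$. When $p$ is charged, we have $|I|\le s$. Since $b$ passes through abscissa $\mu$, the abscissa of $p$ lies in the right half of $I$. Let $I^*$ be the longest dyadic interval of length at most $s$ that has this abscissa in its right half. Then $I\subseteq I^*$, so the charge is at most the horizontal distance from $p$ to the right end of $I^*$.

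Condition on $\theta$. The abscissa of $p$ is uniformly placed in its dyadic interval of length $s$. Hence $|I^*|=2^{-j}s$ with probability $2^{-j-1}$, and in that event the distance has mean $2^{-j}s/4$. The expected charge is therefore at most

$$\sum_{j\ge0}2^{-j-1}\cdot\frac{2^{-j}s}{4}=\frac s6 .$$

By (4), a bar with $\nu(b)>0$ receives an expected total charge of at most

$$\nu(b)\,\frac{T\kappa(b)}{12\ln2}=\frac{T\ell(b)}{6\ln2}.$$

The other bars receive nothing. Summing over the bars proves the claim. □

**Lemma 4.2** $\mathbb E[B]\le V/(T\ln2)$.

**Proof:** Suppose that a chord cut in Step 4(a) meets the interior of $Q\in\Pi$. Some bar meets this chord, so the chord is not contained in the interior of $Q$. A horizontal side of $Q$ therefore meets the chord. The bar $b$ containing that side was not used in Step 3, so (2) gives

$$|I|>T\kappa(b)\ge T\kappa(Q).$$

Thus $\kappa(Q)$ is finite and $|I|\ge2s$, where $s=s(\kappa(Q))$. It follows that $\mu\in\xi+s\mathbb Z$.

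Given $\theta$, the expected number of points of $\xi+s\mathbb Z$ in the horizontal range of $Q$ is $w(Q)/s$. The cuts at any one abscissa add at most $h(Q)$ inside $Q$. By (4), the expected length added inside $Q$ in Step 4(a) is at most

$$\frac{w(Q)h(Q)}{T\kappa(Q)\ln2}=\frac{\nu(Q)h(Q)}{2T\ln2}.$$

Now sum over $Q$ and use (3). □

**Proof of Theorem 4.1:** If $HV=0$, then $\Pi$ is already guillotine. Otherwise take $T=\sqrt{6V/H}$. Each of the two lemmas then gives the bound $\sqrt{HV}/(\sqrt6\ln2)$. For some outcome, $A+B$ is at most its expectation. □

## 5 A Lower Bound on the Size: the set partitioning model

**Theorem 5.1** *For every instance of the RGP, some formulation of size at most $6\sigma$ has projection exactly $\mathcal X$. Every formulation that dominates $F_R$ has size at least $\sigma/600$.*

In this section, coordinates count grid lines and are unrelated to distances.

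### 5.1 A Formulation by Sliding Squares

**Proof of the first part of Theorem 5.1:** Build an acyclic network with a source, a sink and one node per feasible square. Each square $S$ has an arc from the source and an arc to the sink. It also has an arc to its translate $S^+$ by one column to the right, if $S^+$ is feasible.

Every grid point interior to the union of the squares on a path is interior to one of these squares. Hence the source–sink paths correspond bijectively to the feasible rectangles with at least as many columns as rows.

Let $Q$ be such a rectangle and let $S_1$ be its first square. If $C$ is a cell or the union of two adjacent cells, then

$$[C\subseteq Q]=[C\subseteq S_1]+\sum_{(S,S^+)\text{ on the path}}\big([C\subseteq S\cup S^+]-[C\subseteq S]\big), \tag{5}$$

where brackets denote indicators. Indeed, a term of the sum equals 1 exactly when the newly added column completes $C$.

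Build a second network with upward translations, for the rectangles with at least as many rows as columns. By (5), the covering equations of $F_R$ and the equations (1) become linear equations in the flows on the two networks. Add flow conservation and nonnegativity.

Every vector $y$ of the relaxation gives such flows. Conversely, decomposing the flows into paths gives a vector $y$ with the same $x$. There is one inequality per arc, and there are at most $6\sigma$ arcs. □

### 5.2 Sliding Pinwheels

Let $N\ge1$, $k=2N+1$, $L=\{1,\dots,N\}$ and $U=\{N+1,\dots,2N\}$. A *block of order $N$* is a feasible rectangle that, after translating the coordinates, equals $D=[0,k]\times[0,k+1]$.

For $a,b\in L$ and $c,d\in U$, the *pinwheel* $t=(a,b,c,d)$ is the partition of $D$ into the six rectangles

$$[a,c]\times[b,d],\qquad [0,c]\times[0,b],\qquad [c,k]\times[0,d],$$
$$[a,k]\times[d,k+1],\qquad [0,a]\times[b,k],\qquad [0,a]\times[k,k+1].$$

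Let $z^t$ be its incidence vector on the grid segments inside $D$, and let $\Lambda$ be the linear span of all the vectors $z^t$. A *coloring* $\chi$ consists of three maps $\alpha,\beta:L\to\{\pm1\}$ and $\gamma:U\to\{\pm1\}$. A triple $(a,b,c)$ is *monochromatic* if $\alpha(a)=\beta(b)=\gamma(c)$.

**Lemma 5.1** *For every coloring $\chi$ there is a linear function $\varphi_\chi$ of the segment variables inside $D$ such that:*

*(i) $\varphi_\chi(x)\ge0$ for every $x\in\mathcal X$ whose restriction to these variables lies in $\Lambda$;*

*(ii) $\varphi_\chi(z^{(a,b,c,c)})$ equals $4$ if $(a,b,c)$ is monochromatic, and $0$ otherwise.*

The proof is given in the Appendix.

**Lemma 5.2** *If the grid contains blocks of orders $N_1,\dots,N_q$ with disjoint interiors, then every formulation that dominates $F_R$ has size at least $\frac12\sum_jN_j^3$.*

**Proof:** Write the inequalities as $g_1\ge0,\dots,g_r\ge0$, with each $g_i$ affine. Add equations requiring the restriction of $x$ to each block to lie in the space $\Lambda$ of that block. Let $Z$ be the resulting polyhedron.

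Consider the partition whose rectangles are the blocks and the cells outside them. It is feasible and restricts to zero in each block, so it lifts to a point of $Z$. If we insert the pinwheel $(a,b,c,c)$ into block $j$, the new partition also lifts to $Z$. Fix such a lift $v(j,a,b,c)$.

Let $\varphi_{j,\chi}$ be the function given by Lemma 5.1 for block $j$. Its minimum over $Z$ is zero, by (i) and the first lift above. By linear programming duality, there are multipliers $\pi_i(j,\chi)\ge0$ such that

$$\varphi_{j,\chi}=\sum_{i=1}^r\pi_i(j,\chi)\,g_i\quad\text{on }Z.$$

By (ii), $\varphi_{j,\chi}$ is positive at $v(j',a,b,c)$ exactly when $j=j'$ and $(a,b,c)$ is monochromatic under $\chi$. Call such a pair of $(j,\chi)$ and $(j',a,b,c)$ *positive*.

Let $A_i$ be the set of $(j,\chi)$ with $\pi_i(j,\chi)>0$. Let $B_i$ be the set of $(j,a,b,c)$ at whose lift $g_i$ is positive. The products $A_i\times B_i$ contain only positive pairs, and together they cover all of them. In particular, a nonempty product involves a single block.

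Fix a block of order $N$. It has $2^{3N}N^3/4$ positive pairs. Take a nonempty product in this block. Let $n_1\le n_2\le n_3$ be the numbers of values taken on $B_i$ by the coordinates $a,b,c$, in sorted order.

Every coloring in $A_i$ makes every triple in $B_i$ monochromatic. The colors of the $n_1$ values thus determine the colors of the other $n_2+n_3$ values. Consequently

$$|A_i|\,|B_i|\le2^{3N-n_2-n_3}\,n_1n_2n_3\le2^{3N}\cdot\frac{n_2^{3/2}}{2^{n_2}}\cdot\frac{n_3^{3/2}}{2^{n_3}}\le\frac{2^{3N}}2,$$

because $p^3\le4^p/2$ for every integer $p\ge1$. The block therefore needs at least $N^3/2$ indices $i$, and different blocks need different indices. □

**Proof of the second part of Theorem 5.1:** Let $r$ be the size of the formulation. Scan the feasible squares of side at least 4 in order of nonincreasing side. Keep a square if it shares no cell with those already kept, and let $k_1,\dots,k_q$ be the sides of the kept squares.

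The $j$-th kept square contains a block of order $\lfloor k_j/2\rfloor-1\ge k_j/5$. Lemma 5.2 gives $\sum_jk_j^3\le250\,r$.

Every scanned square shares a cell with a kept square at least as large. The number of squares of side at most $k$ that share a cell with a given square of side $k$ is at most

$$\sum_{i=1}^k(k+i-1)^2\le\tfrac73k^3.$$

So fewer than $584\,r$ squares were scanned.

The adjacency graph of the cells is connected, so there are at most $m+1\le r$ cells. Hence there are at most $3r$ feasible squares of side at most 3. In total, $\sigma\le600\,r$. □

### 5.3 Noncorectilinear Instances

The instances that proved hardest in [14] were the noncorectilinear ones. None of their point patterns allows a dominating formulation whose size is proportional to that of the grid, which is $\Theta(n^2)$.

**Corollary 5.1** *The minimum size of a formulation that dominates $F_R$ is:*

*(i) $O(n^3)$ for every instance, and $\Theta(n^3)$ if the terminals increase strictly in both coordinates;*

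*(ii) $\Omega(n^{5/2})$ for every noncorectilinear instance;*

*(iii) $\Theta(n^{5/2})$ in expectation if the terminals are independent and uniform in $R$.*

**Proof:** By Theorem 5.1 it suffices to estimate $\sigma$.

(i) We always have $\sigma\le(n+1)^3$. If the terminals are the grid points $(i,i)$, then $[k,2k]\times[0,k]$ is feasible for $k=\lfloor(n+1)/2\rfloor$. It contains $\Omega(n^3)$ squares.

(ii) There are $(n+2-k)^2$ squares of side $k$, and each terminal is interior to at most $(k-1)^2$ of them. For every $k\le\sqrt n/2$, at least $9n^2/16-n^2/4$ of them are therefore feasible.

(iii) The terminals are almost surely noncorectilinear, and their order is a uniform random permutation. A given square of side $k$ is feasible with probability at most

$$\Big(1-\frac{k-1}{n}\Big)^{k-1}\le e^{-(k-1)^2/n}.$$

Summing over all squares gives $\mathbb E[\sigma]=O(n^{5/2})$. The matching lower bound is (ii). □

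## 6 Conclusions and Future Investigations

The worst-case ratio $G/\mathrm{OPT}$ is now known to lie between $3/2$ and $1.589$. We conjecture that it equals $3/2$, but our argument does not reach that value. One source of loss is Lemma 4.1, which ignores that a prolonged bar may stop at a cut made in Step 4(b).

The size needed to dominate $F_R$ is settled up to a constant factor. A substantially smaller linear model must exclude some feasible partitions or be weaker for some linear objective. It remains open how small a model can be if it only has to match $F_R$ for the length objective. We have not tested the flow formulation computationally.

## Appendix

**Proof of Lemma 5.1:** Let $x\in\mathcal X$ come from the weights $y$, and suppose that $x=\sum_t\lambda_tz^t$ inside $D$, with real coefficients $\lambda_t$. Every pinwheel uses the segment $e_0$ from $(0,k)$ to $(1,k)$. Thus $\tau:=\sum_t\lambda_t$ equals $x_{e_0}$.

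**Step 1: restriction to a square.** Replace every rectangle by its intersection with $D$, dropping those of zero area and adding the weights of equal intersections. This preserves the covering equations and (1) inside $D$.

The rectangle $D$ itself now has weight at most $1-x_{e_0}=1-\tau$. The square $S=[0,k]^2$ has weight zero, because its top contains the segment from $(k-1,k)$ to $(k,k)$, which no pinwheel uses. Now intersect all rectangles with $S$ in the same way, and still call the weights $y$. The new weight $\eta$ of $S$ satisfies $\eta\le1-\tau$.

Inside $S$, a pinwheel consists of a *central* rectangle $[a,c]\times[b,d]$ and four *outer* rectangles, one of each of the types

$$[0,c]\times[0,b],\quad[c,k]\times[0,d],\quad[a,k]\times[d,k],\quad[0,a]\times[b,k].$$

This family is invariant under quarter turns of $S$.

Define signed weights $y^*$ by giving $1-\tau$ to $S$ and adding $\lambda_t$ to each of the five rectangles of pinwheel $t$, for every $t$. Both $y$ and $y^*$ cover each cell of $S$ with weight 1, and they give the same $x$ inside $S$. Count rectangles by their left sides. For either weighting, the weight of the rectangles meeting a given row of cells is then

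$$1+\sum x_e, \tag{6}$$

where the sum runs over the vertical segments inside that row.

**Step 2: rectangles at the boundary.** If $y_Q>0$, then every segment on the boundary of $Q$ and inside $S$ has $x_e>0$, so some pinwheel uses it. Such segments reach the left side of $S$ only at heights in $L$, and the right side only at heights in $U$. They reach the bottom only at abscissae in $U$, and the top only at abscissae in $L$.

A rectangle $Q\ne S$ with $y_Q>0$ that contains a corner cell is therefore of the outer type for that corner. So each outer type has total weight $1-\eta$.

By (6), the bottom row is met by weight $1+\tau$. The square $S$ and two of the outer types already contribute $\eta+2(1-\eta)\ge1+\tau$. Hence $\eta=1-\tau$, and no other rectangle of positive weight meets the bottom row. By symmetry, every rectangle of positive weight is $S$, is outer, or avoids the boundary of $S$. Call the rectangles of the last kind *inner*.

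**Step 3: inner rectangles are central.** Consider the outer type $[0,c]\times[0,b]$. The weight of its members with a given $b$ equals the value of $x$ on the segment from $(0,b)$ to $(1,b)$. The weight of those with a given $c$ equals its value on the segment from $(c,0)$ to $(c,1)$. Both statements hold for $y$ and for $y^*$. By symmetry, the two weightings agree on the distribution of each single parameter of each outer type.

Fix a row of cells, and consider the rectangles that meet it but miss its middle cell, the one in column $[N,N+1]$. By (6), their total weight is the same under $y$ and $y^*$. The outer rectangles among them are those of the types $[c,k]\times[0,d]$ and $[0,a]\times[b,k]$ that meet the row. For each type this condition involves a single parameter, so the outer contributions agree as well.

Under $y^*$ nothing else contributes. Since $y\ge0$, no inner rectangle contributes under $y$. Every inner rectangle thus meets the middle column and, by symmetry, the middle row. It is therefore central. The covering equation of the cell $[N,N+1]^2$ shows that the central rectangles have total weight $\tau$.

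**Step 4: the inequality.** For $(a,b)\in L\times L$, let $p_1(a,b)$ be the value of $x$ on the vertical segment just above $(a,b)$, minus its value on the one just below. This equals the weight of the rectangles with lower left corner $(a,b)$, minus the weight of those with upper left corner $(a,b)$. By Steps 2 and 3, it is exactly the weight of the central rectangles with lower left corner $(a,b)$.

Quarter turns give linear functions $p_2(c,b)$, $p_3(c,d)$ and $p_4(a,d)$ of $x$ for the other three corners. Define

$$\varphi_\chi(x)=2x_{e_0}+\sum_{a,b}\alpha(a)\beta(b)\,p_1(a,b)+\sum_{b,c}\beta(b)\gamma(c)\,p_2(c,b)-\sum_{c,d}\gamma(c)\gamma(d)\,p_3(c,d)+\sum_{a,d}\gamma(d)\alpha(a)\,p_4(a,d).$$

Then $\varphi_\chi(x)$ is the sum, over the central rectangles $Q=[a,c]\times[b,d]$, of

$$y_Q\,\big(2+\alpha(a)\beta(b)+\beta(b)\gamma(c)-\gamma(c)\gamma(d)+\gamma(d)\alpha(a)\big).$$

The four terms after the 2 are signs whose product is $-1$, so their sum is at least $-2$. This proves (i).

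For the single pinwheel $(a,b,c,c)$, the same formula gives

$$1+\alpha(a)\beta(b)+\beta(b)\gamma(c)+\gamma(c)\alpha(a).$$

This equals 4 if the three signs agree and 0 otherwise, which proves (ii). □
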